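# Tracing the Electrical Model of a Convex Quadratic Program in a Polynomial Expected Number of Steps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dennis showed that a dual pair of convex quadratic programs is equivalent to a network of sources, diodes, resistors and ideal transformers. Optimal vectors are reached by tracing the breakpoints of this network while its sources are varied. He proved that the number of steps is finite, and standard methods of this kind are now known to take exponentially many.

It is shown here that the model can be built so that the tracing is short. Each diode is replaced by a branch with a randomly placed staircase characteristic, and one valve controls all these branches. Three results are obtained:

i) For every convex quadratic program with integer data, one sweep of the valve and a final rounding give exact optimal vectors or show that none exist. The expected number of breakpoints is at most $100\,n^{3/2}L$. Here $n$ counts variables and constraints, and $2^L$ bounds $4n$ and the subdeterminants of the data of the Lagrangian problem.

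ii) The same holds for every linear complementarity problem with integer data and a positive semidefinite matrix, symmetric or not.

iii) If the corners of the diodes in a terminal pair system are independently displaced with bounded density, the expected number of breakpoints in a fixed range of the drive is at most linear in the number of diodes. This bound does not involve the resistances or turns ratios.

The algorithm is randomized. Its bound is polynomial but not strongly polynomial.

## CHAPTER ONE: Preface

### 1-1 Introduction

The central result of Dennis's thesis (1) has two parts. A dual pair of quadratic programs has an electrical model whose solution supplies the optimal vectors. This solution can be reached from a known one by moving along a polygonal curve, with one change of basis at each breakpoint. For a model with $n$ diodes his argument bounds the number of segments by $2^n$, the number of diode states.

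Closely related methods do take exponentially many steps (3, 4, 5). Convex quadratic programs can be solved in polynomial time by ellipsoid and interior methods (6, 7), but these do not trace breakpoints. The polynomial bounds known to the author for tracing methods require random data or special structure, with one exception. That is the method of Kelner and Spielman (8), which treats linear programs and uses repeated rescaling and restarting.

This paper strengthens Dennis's result from "finitely many" to "polynomially many in expectation" for every convex quadratic program with integer data. The new model uses only his five kinds of devices and leaves the resistors and transformers of his model in place. The added branches depend on the program only through a bound on its size. The expectation is over these branches, and the program itself is arbitrary.

### 1-2 Synopsis of Chapters

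Chapter Two introduces the counting principle for an ordinary terminal pair system. Chapter Three constructs the model, gives the algorithm and states the main theorem. Chapter Four discusses earlier work. All proofs are in the appendices.

### 1-3 Notation

Vectors are columns, a superscript $T$ denotes the transpose, and vector inequalities hold in each component. The vector of ones is $\mathbf 1$. When two solutions are compared, $\Delta x=x'-x$, and likewise for other quantities. A matrix $M$, symmetric or not, is *positive semidefinite* if $x^TMx\ge0$ for all $x$. A set of pairs $(x,v)$ is *monotone* if $\Delta x^T\Delta v\ge0$ for any two of its members.

## CHAPTER TWO: Breakpoint Curves with Displaced Diodes

### 2-1 The Terminal Pair System

The linear relations of Dennis's terminal pair system are

$$Ax+e\xi=b,\qquad A^Ty-Qx+v=c,\qquad \eta=-e^Ty,$$

with $Q$ symmetric and positive semidefinite. The terminal variables are $\xi,\eta$, and $(x_i,v_i)$ belongs to diode $i$. Any two solutions of these relations satisfy

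$$\Delta\xi\,\Delta\eta+\Delta x^T\Delta v\ \ge\ 0, \tag{2-1}$$

since the left side equals $\Delta x^TQ\Delta x$. Only this property will be used. Thus we admit any affine set of points $(\xi,\eta,x,v)$ obeying (2-1).

A *displaced diode* with *corner* $(p_i,r_i)$ imposes

$$x_i\ge p_i,\qquad v_i\ge r_i,\qquad (x_i-p_i)(v_i-r_i)=0 .$$

It is an ideal diode combined with a current source and a voltage source. As in Dennis's Appendix G, position along the breakpoint curve is measured by $\alpha=\xi+\eta$.

### 2-2 A Bound on the Number of Breakpoints

> **Displacement Theorem** (Theorem A-1). Fix the sums $p_i+r_i$. Let the $n$ differences $d_i=p_i-r_i$ be independent random variables with densities at most $\beta$. The expected number of breakpoints with $\alpha$ in a fixed open interval of length $H$ is at most $n\beta H$.

The reason can be seen electrically. As $d_i$ varies, the corner slides along the characteristic of a one-ohm resistor in series with a source. Put that resistor and source in place of the diode. The new network does not depend on $d_i$, and the diode can be at its corner only when the resistor's operating point passes through that corner. By (2-1), the operating point moves no faster than the drive. It therefore seldom passes through a point chosen at random.

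Theorem A-2 shows that the constant cannot be improved for systems obeying (2-1).

## CHAPTER THREE: An Electrical Model with Few Breakpoints

Displacing the diodes changes the program. To recover an exact solution the displacements must be made very small, and the bound above then becomes very large. The remedy is to give each branch corners at every scale.

### 3-1 The Lagrangian Problem

Consider the program of minimizing $\frac12z^TQz+c^Tz$ subject to $Az\ge b$, $z\ge0$, with $Q$ symmetric and positive semidefinite. Let $x$ consist of $z$ and the multipliers of the constraints. The conditions for optimality take the following form.

> **Lagrangian problem.** Find $x,v\in R^n$ such that
> $$v=Mx+q,\qquad x\ge0,\qquad v\ge0,\qquad x^Tv=0. \tag{3-1}$$

Here

$$M=\begin{bmatrix}Q&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix}.$$

The program has an optimal vector exactly when (3-1) has a solution, and a solution gives optimal vectors of both the program and its dual (1, Appendices C and D).

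From now on $M$ is any positive semidefinite integer matrix and $q$ is any integer vector. Choose an integer $L$ such that $D=2^L$ is at least $4n$ and at least the absolute value of every subdeterminant of $[M\ \ q]$. Hadamard's inequality supplies such an $L$ of at most the order of the length of the data. Put

$$K=8L,\qquad \delta=D^{-6},\qquad \mu_0=D^{18},\qquad \mu_1=D^{-5}. \tag{3-2}$$

### 3-2 The Staircase Branch

Given $g\in[1,2)$, let $a_k=2^kg$ for $-K\le k\le K$. The *staircase* $S(g)$ is the union of the following *pieces* in the $(x,y)$ plane.

| Piece | Equation | Range |
|---|---|---|
| tread $k$, for $-K\le k<K$ | $y=1/a_k$ | $a_k\le x\le a_{k+1}$ |
| riser $k$, for $-K<k<K$ | $x=a_k$ | $1/a_k\le y\le 2/a_k$ |
| last riser | $x=a_K$ | $y\le 2/a_K$ |

The ends of the treads are its *corners*. The corner $(a_{-K},1/a_{-K})$, at which the staircase begins, is the *summit*. Every point of $S(g)$ has $x>0$ and $xy\le2$.

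Left ends of treads lie on the hyperbola $xy=1$ and are corners of *kind* 1. Right ends lie on $xy=2$ and are of *kind* 2. Thus changing $g$ slides the corners along two fixed curves.

For a valve setting $\mu>0$, the new model is

$$v=M(x-\delta\mathbf 1)+q,\qquad (x_i,\ v_i/\mu)\in S(g_i),\quad i=1,\dots,n. \tag{3-3}$$

Write $a_{ik}=2^kg_i$. The equation of a riser is $x_i=a_{ik}$, and that of a tread is $a_{ik}v_i=\mu$. Both are linear in $(x,\mu)$.

Up to its summit, a staircase branch is described by

$$x=a_K-\sum_{k=-K}^{K-1}f_k,\qquad 0\le f_k\le a_k,$$

where $f_k=0$ if $v<\mu/a_k$ and $f_k=a_k$ if $v>\mu/a_k$. This is a current source in parallel with $2K$ of the capacity-limited flow branches of (1, section 4-5). Their voltage sources are proportional to $\mu$. Where $x_i$ is a multiplier, and hence a voltage, the dual circuit is used and the valve sets current sources. In either case only diodes and sources are added.

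### 3-3 A Valve Algorithm

**Step 1)** Draw $g_1,\dots,g_n$ independently and uniformly from $[1,2)$. Set $\mu=\mu_0$ and $x_i=a_{iK}$. Every branch is then on its last riser.

**Step 2)** The equations of the $n$ current pieces define a line in $(x,\mu)$. Move along it, the first time toward smaller $\mu$ and afterwards into the piece just entered. Stop when $\mu=\mu_1$ or when a branch reaches a corner. In the first case go to Step 4.

**Step 3)** A breakpoint has been reached. If the corner is a summit, report that (3-1) has no solution. Otherwise transfer the branch to the other piece at that corner and return to Step 2.

**Step 4)** If some $v_i<-D^{-2}$, report that (3-1) has no solution. Otherwise round $(x-\delta\mathbf 1,v)$ to a basic solution by the procedure of Lemma C-4.

### 3-4 The Number of Steps

> **Main Theorem** (Theorems C-1 and C-2). Let $M$ be a positive semidefinite integer matrix of order $n$, let $q$ be an integer vector, and let $L$ be as in section 3-1.
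>
> i) With probability one the algorithm terminates. It then gives an exact solution of (3-1) or correctly reports that there is none.
>
> ii) The setting $\mu$ never increases, and the expected number of breakpoints is at most
> $$100\,n^{3/2}L .$$
> Each breakpoint costs $O(n^2)$ arithmetic operations, and Step 4 costs $O(n^3)$.
>
> iii) If each $g_i$ is drawn with $O(n\log(nL))$ binary digits and unsuccessful runs are repeated, the method runs in expected polynomial time on a Turing machine and is always correct.

The count follows the plan of Chapter Two. One staircase is replaced by the nonlinear resistor $x_iv_i=\mu$ or $x_iv_i=2\mu$, along which its corners slide. Monotonicity limits the total movement of $\ln x_i$ in the resulting network to $O(\sqrt n\,L)$. The corners form a randomly shifted lattice in $\ln x_i$, so on average only $O(\sqrt n\,L)$ are met by each branch.

## CHAPTER FOUR: Historical Notes and Discussion

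### 4-1 On the Theoretical Developments

The model, the valve, the parameter $\xi+\eta$ and the identity behind (2-1) are due to Dennis (1). That a monotone relation is nonexpansive in sum and difference variables is due to Minty (9).

Fixing all random quantities but one, and comparing that one with a threshold independent of it, is the device of the isolation lemma (10). Brunsch and others (11) used a device of this kind to count the breakpoints of linear network flow problems with random costs. The step added here is to slide each corner along a strictly monotone characteristic. This makes the bound independent of the turns ratios and resistances.

The staircases imitate the equations $x_iv_i=\mu$ of the central path, which Kojima, Mizuno and Yoshise (7) follow by Newton's method. The comparison with an exact solution in Lemma C-3 and the rounding in Lemma C-4 are standard in that literature.

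### 4-2 Concerning the Methodology

Steps 2 and 3 are the tracing steps of Dennis, and are of the same nature as Lemke's complementary pivots (2). Treating a piecewise linear branch without enlarging the basis goes back to work such as that of Katzenelson (12) and Fourer (13). Exponential examples were given by Murty (3) and Fathi (4) for complementary pivoting, and by Murty (5) for parametric linear programming.

Spielman and Teng (14) proved a polynomial bound for the parametric simplex method on linear programs whose data, including the matrix, are randomly perturbed. Li and Singer (15) obtained a bound of this type for the Lasso. Bach and Huiberts (16) sharpened the linear bound, and Bach, Black, Huiberts and Kafer (17) treated perturbed right-hand sides. These last two analyses balance primal against dual progress, as does the proof of Theorem B-1.

The closest earlier result for arbitrary data is the randomized polynomial simplex algorithm of Kelner and Spielman (8). It converts a linear program to a question of boundedness, perturbs the right-hand sides, and rescales and restarts when a run is too long. The present method covers quadratic programs and positive semidefinite complementarity problems, and follows one curve fixed in advance.

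As a bound on arithmetic work, $O(n^{3.5}L)$ does not improve on interior methods such as (7). Strongly polynomial algorithms of other kinds exist for separable convex quadratic flows (18). They have recently been given for separable convex quadratic programs with small constraint matrices (19) and for linear programming (see (20), which credits the first such algorithm to OpenAI). The advance made here is in the length of the traced curve. Since this curve does not follow the edges of the original constraint set, the result says nothing about the diameter of polyhedra.

### 4-3 Conclusion

The paper makes two contributions:

1) A randomized electrical model for any convex quadratic program with integer data, whose tracing takes a polynomial expected number of steps.

2) A bound on the expected number of breakpoints of a terminal pair system with randomly displaced diodes, valid for all resistances and turns ratios.

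## APPENDIX A: Crossings of a Random Level

Banach's indicatrix theorem (21) states that, for a continuous function on a compact interval, the integral over $t$ of the number of points at which it equals $t$ is its total variation. The following consequence is needed.

**Lemma A-1:** Let $u$ be defined on a subset of an interval of length $H$, with $|\Delta u|\le\lambda|\Delta\alpha|$. If $N(t)$ is the number of $\alpha$ with $u(\alpha)=t$, then $N$ is bounded by a measurable function whose integral is at most $\lambda H$.

**Proof:** If the subset is not empty, extend $u$ to the closed interval by $\bar u(\alpha)=\inf_{\alpha'}[u(\alpha')+\lambda|\alpha-\alpha'|]$. The extension has the same Lipschitz constant, so its variation is at most $\lambda H$. Apply Banach's theorem. ∎

The random counts below are measurable. In each case the set of parameters for which the count is at least $r$ is a projection of a countable union of compact sets.

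**Theorem A-1:** Under the hypotheses of the Displacement Theorem, the expected number of breakpoints in the given interval is at most $n\beta H$.

**Proof:** Call $\alpha$ *critical for* $i$ if some solution with this value of $\xi+\eta$ has diode $i$ at its corner.

Fix $i$ and all $d_j$ with $j\ne i$. Let $Z$ be the set of points of the affine set which satisfy the other diodes and the equation $x_i+v_i=p_i+r_i$. The set $Z$ does not depend on $d_i$. Two points of a diode characteristic have $\Delta x_j\Delta v_j\le0$. Hence, for two points of $Z$, (2-1) gives

$$0\le4\Delta\xi\Delta\eta+4\Delta x_i\Delta v_i=(\Delta\alpha)^2-(\Delta\xi-\Delta\eta)^2-(\Delta x_i-\Delta v_i)^2 .$$

Thus $u=x_i-v_i$ is a function of $\alpha$ on $Z$, with $|\Delta u|\le|\Delta\alpha|$. A value critical for $i$ satisfies $u(\alpha)=d_i$. By Lemma A-1 the expected number of such values is at most $\beta H$. Summing over $i$, the expected number of critical values is at most $n\beta H$. In particular their number is finite with probability one.

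It remains to show that the curve is straight over any open interval of noncritical values on which the system is solvable. For two solutions with the same $\alpha$ we have $\Delta\xi\Delta\eta=-(\Delta\xi)^2$. Every term of (2-1) is then nonpositive, so every term is zero. The terminal solution is therefore unique. At a noncritical $\alpha$ the diode states are also unique, since a diode open in one solution and closed in the other would have $\Delta x_j\Delta v_j<0$.

For each choice of states, the admissible values of $\alpha$ form a closed set, namely the projection of a polyhedron. These finitely many sets partition the interval, so one of them contains it. The terminal solutions for that choice form a convex set with one point for each $\alpha$. They therefore lie on a line. ∎

**Theorem A-2:** Let $1\le h\le n$ and $H=2^h+1$. There is a system obeying (2-1), with $\beta=1$, whose expected number of breakpoints in $0<\alpha<H$ is at least $(n-h-3)H$.

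**Proof:** Take $p_k+r_k=0$ and $d_k$ uniform on $[0,1]$. Write $w_0=\xi+\eta$ and $w_k=x_k+v_k$. Impose

$$x_k-v_k=w_{k-1}-c_k\quad(1\le k\le n),\qquad \xi-\eta=w_n,$$

where $c_k=2^{h-k}$ for $k\le h$ and $c_k=0$ afterwards. Four times the left side of (2-1) telescopes to zero. The diode conditions become $w_k=|w_{k-1}-c_k-d_k|$, so each $w_k$ is a piecewise linear function of $\alpha$ with slopes $\pm1$.

By induction $0\le w_k\le c_k+1$ for $1\le k\le h$. After that,

$$0\le w_k\le\max(1,\ 2-d_{h+1}-\dots-d_k).$$

A sum of $j$ of the $d$'s is less than 1 with probability $1/j!$. Hence the expected number of indices $k>h$ for which $w_{k-1}$ stays in $[0,1]$ is at least $n-h-\sum_{j\ge0}1/j!>n-h-3$.

For each such index, $w_{k-1}$ crosses the level $d_k$ exactly $H$ times on average. With probability one these crossings are new changes of slope, and they persist in $w_n=\xi-\eta$. ∎

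## APPENDIX B: The Number of Corners Met by the Model

In this appendix the linear relation in (3-3) may be replaced by any closed monotone set $\mathcal M$ of pairs $(x,v)$, chosen before the $g_i$. The count thus applies also to networks with monotone nonlinear resistors.

**Definition:** A *contact* is a triple $(i,\kappa,\mu)$ such that some solution at setting $\mu$ has branch $i$ at a corner of kind $\kappa$.

Let $\phi_j$ be the piecewise linear function on $[a_{j,-K},a_{jK}]$ which is zero at the left end and has slope $1/a_{jk}$ on tread $k$. It is concave. It rises by exactly 1 on each tread, so $0\le\phi_j\le2K$.

**Lemma B-1:** If $(x_j,v_j/\mu)$ and $(x_j',v_j'/\mu')$ lie on $S(g_j)$, with $\mu,\mu'>0$, then

$$\Delta x_j\,\Delta v_j\le\Delta\mu\,\Delta\phi_j .$$

**Proof:** The ordinates $y=v_j/\mu$ and $y'=v_j'/\mu'$ are slopes of supporting lines of $\phi_j$ at $x_j$ and $x_j'$. Therefore $y'\Delta x_j\le\Delta\phi_j\le y\,\Delta x_j$, and

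$$\Delta x_j\Delta v_j=\mu'y'\Delta x_j-\mu y\,\Delta x_j\le\mu'\Delta\phi_j-\mu\,\Delta\phi_j.\qquad∎$$

**Lemma B-2:** Let $x_iv_i=\kappa\mu$ and $x_i'v_i'=\kappa\mu'$, all quantities being positive. With $u=\ln x_i$,

$$\Delta x_i\,\Delta v_i\le\kappa\,\Delta\mu\,\Delta u-\kappa\min(\mu,\mu')(\Delta u)^2 .$$

**Proof:** Put $t=\Delta u$. Then

$$\begin{aligned}\Delta x_i\Delta v_i&=\kappa(\mu+\mu'-\mu e^t-\mu'e^{-t})\\&=\kappa\,t\,\Delta\mu-\kappa\mu(e^t-1-t)-\kappa\mu'(e^{-t}-1+t).\end{aligned}$$

The last two expressions in parentheses are nonnegative, and their sum is $2\cosh t-2\ge t^2$. ∎

**Theorem B-1:** Let $K\ge2$ and $T\ge1$ be integers, and let $\mu_0=2^T\mu_1>0$. If the $g_i$ are independent and uniform on $[1,2)$, the expected number of contacts with $\mu_1<\mu\le\mu_0$ is at most

$$7\,n^{3/2}\sqrt{KT}.$$

**Proof:** Fix $i$, $\kappa$ and all $g_j$ with $j\ne i$. Let $Z$ consist of the triples $(x,v,\mu)$ for which

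- $(x,v)\in\mathcal M$ and $\mu_1<\mu\le\mu_0$;
- $(x_j,v_j/\mu)\in S(g_j)$ for every $j\ne i$;
- $x_iv_i=\kappa\mu$ and $2^{-K}\le x_i\le2^{K+1}$.

The set $Z$ does not depend on $g_i$. On it define

$$u=\ln x_i,\qquad \Psi=\kappa u+\sum_{j\ne i}\phi_j(x_j).$$

The values of $\Psi$ lie in an interval of length at most

$$2(2K+1)\ln2+2K(n-1)\le4Kn .$$

Add the inequalities of Lemmas B-1 and B-2, and use $\Delta x^T\Delta v\ge0$. For any two points of $Z$ this gives

$$\kappa\min(\mu,\mu')(\Delta u)^2\le\Delta\mu\,\Delta\Psi. \tag{B-1}$$

In particular $\Delta\mu$ and $\Delta\Psi$ never have opposite signs.

Divide $Z$ into $T$ parts $Z_m$, given by $m<\mu\le2m$ for $m=\mu_1,2\mu_1,\dots,2^{T-1}\mu_1$. Let $W_m$ be the supremum of $\Psi$ on $Z_m$ less its infimum, or zero if $Z_m$ is empty. Since $\mu<\mu'$ implies $\Psi\le\Psi'$,

$$\sum_mW_m\le4Kn .$$

Put $\rho=\sqrt{4Kn/T}$, and on $Z_m$ define

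$$\alpha=\frac12\left(\frac{\rho\mu}{m}+\frac{\Psi}{\rho}\right).$$

The two terms never change in opposite directions. Hence points with different $\mu$ have different $\alpha$. By (B-1) and the inequality of the arithmetic and geometric means,

$$\sqrt\kappa\,|\Delta u|\le\sqrt{\frac{\Delta\mu}{m}\,\Delta\Psi}\le|\Delta\alpha| .$$

So on $Z_m$ the quantity $u$ is a function of $\alpha$, with Lipschitz constant $\kappa^{-1/2}$. The values of $\alpha$ lie in an interval of length $H_m=\frac12(\rho+W_m/\rho)$, and

$$\sum_mH_m\le\frac12\left(\rho T+\frac{4Kn}{\rho}\right)=2\sqrt{KnT}.$$

Now draw $g_i$. A contact $(i,\kappa,\mu)$ with $m<\mu\le2m$ gives a point of $Z_m$ at which $u=\ln g_i+k\ln2$ for some integer $k$. Different contacts give different values of $\alpha$. The variable $\ln g_i$ has density at most 2 on $[0,\ln2)$, and the translates of this interval by multiples of $\ln2$ are disjoint. By Lemma A-1 the expected number of these contacts is at most $2\kappa^{-1/2}H_m$.

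Summing over $m$, $\kappa$ and $i$ gives at most

$$4\left(1+2^{-1/2}\right)n\sqrt{KnT}<7n^{3/2}\sqrt{KT}.\qquad∎$$

## APPENDIX C: Validity of the Valve Algorithm

Solutions of (3-3) are now regarded as points $(x,\mu)$ with $\mu>0$. At a solution, a branch which is not at a corner has one *active* equation, that of its piece. A branch at a corner has two: the equation of its tread and the equation $x_i=a_{ik}$ giving the abscissa of the corner.

We use the transversality theorem (22, Chapter 2). Let $F(z,g)$ be smooth on a product of open sets, and let its derivative be onto at each of its zeros. Then for almost every $g$ the derivative with respect to $z$ alone is onto at each zero of $F(\cdot,g)$.

**Lemma C-1:** With probability one, the active equations are linearly independent at every solution of (3-3).

**Proof:** There are finitely many possible collections of active equations. Fix one, and let $I$ be the set of branches that it places at corners. Write its equations as

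$$\ln x_i-\ln g_i=k\ln2\qquad\text{or}\qquad\ln\mu-\ln v_i-\ln g_i=k'\ln2,$$

on the open set where the logarithms are defined. This set contains every solution at which the collection is active.

Keep one equation for each branch. For $i\in I$, replace the second equation by the difference of the two, which has the form

$$\ln x_i+\ln v_i-\ln\mu=\text{constant}.$$

The $n$ equations kept have a nonsingular diagonal derivative with respect to $g$. The differences do not involve $g$. Their derivative with respect to $x_I$ is

$$\operatorname{diag}(1/v_i)\,\bigl[\operatorname{diag}(v_i/x_i)+M_{II}\bigr].$$

The matrix in brackets has a positive definite quadratic form, so it is nonsingular. The full derivative is therefore onto.

By the transversality theorem, for almost every $g$ the gradients of the logarithmic equations with respect to $(x,\mu)$ are independent at every solution. There they are nonzero multiples of the gradients of the linear equations $x_i=a_{ik}$ and $a_{ik'}v_i=\mu$. ∎

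**Lemma C-2:** If the conclusion of Lemma C-1 holds, Steps 1 to 3 are well defined and terminate, and $\mu$ never increases. Different breakpoints give different contacts.

**Proof:** At the starting point $|v_i|\le2nD^9+D\le D^{10}$. For $\mu\ge\mu_0$ we have $2\mu/a_{iK}>D^{10}$. Thus the whole ray $x_i=a_{iK}$, $\mu\ge\mu_0$, consists of solutions with no branch at a corner.

There are $n+1$ unknowns, so independence allows at most one branch to be at a corner. Near a solution with no corner, the solutions form a line. Near a solution with one corner, the other $n-1$ equations define a plane. The residuals of the two equations of the corner are coordinates in this plane. The solutions there form two coordinate half-axes, or one if the corner is a summit.

The solution set is therefore a one-dimensional manifold, whose boundary points occur only at summits, and the solutions with a corner are isolated. It consists of finitely many segments and rays, at most one for each choice of pieces. The component containing the starting ray is not a closed loop. The algorithm moves along it without repeating a point.

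Consider two solutions with the same $\mu$. Each product $\Delta x_j\Delta v_j$ is nonpositive and their sum is nonnegative, so each is zero. In every branch the two operating points then lie on a common piece. Hence the segment joining the two solutions consists of solutions.

It follows that $\mu$ has connected level sets along the path, and so is monotone along it. Since $\mu$ decreases at first, it never increases. The vector $x$ is bounded, and $\mu$ stays in $[\mu_1,\mu_0]$. Every motion in Step 2 therefore ends, and the algorithm terminates.

Finally, suppose that two breakpoints give the same contact $(i,\kappa,\mu)$. Their operating points in branch $i$ lie on one hyperbola and have $\Delta x_i\Delta v_i=0$, so they coincide. Branch $i$ is then at a corner along the whole segment joining the breakpoints. Since such solutions are isolated, the breakpoints are the same. ∎

The next two lemmas hold for every choice of the $g_i$. Write $E=[-M\ \ I]$ and $w=(x,v)$, so that the equation in (3-1) is $Ew=q$. Every minor of order $n$ of $[E\ \ q]$ is an integer of absolute value at most $D$.

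**Lemma C-3:** Suppose that (3-1) has a solution. Then no solution of (3-3) with $\mu\ge\mu_1$ has a branch at its summit, and every such solution has $v\ge-3n\mu\mathbf 1$.

**Proof:** Shrink the support of a solution of (3-1) until the corresponding columns of $E$ are independent. By Cramer's rule this gives a solution $(x^*,v^*)$ with entries at most $D$. The pair $(x^*+\delta\mathbf 1,v^*)$ satisfies the linear relation of (3-3). Therefore

$$0\le\sum_i(x_i-x_i^*-\delta)(v_i-v_i^*).$$

Suppose $v_i\ge0$. Since $x_i>0$, $x_i^*v_i^*=0$ and $\delta D=\mu_1$, the $i$th term is at most

$$x_iv_i+\delta v_i^*-\delta v_i\le3\mu-\delta v_i .$$

Suppose $v_i<0$. The branch is then on its last riser, so $x_i\ge D^8\ge D+2$, and the term is at most $-|v_i|$. Consequently

$$\delta\sum_{v_i\ge0}v_i+\sum_{v_i<0}|v_i|\le3n\mu .$$

This proves the bound on $v$. At a summit we would have $\delta v_i=\delta\mu2^K/g_i>\mu D^2/2\ge8n\mu$, which is impossible. ∎

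**Lemma C-4:** Let $\varepsilon=D^{-2}$. Suppose that $Ew=q$, that $w\ge-\varepsilon\mathbf 1$, and that each conjugate pair of components of $w$ has a member at most $\varepsilon$. Then an exact solution of (3-1) can be found in $O(n^3)$ operations.

**Proof:** Obtain $\hat w$ from $w$ by setting to zero all components of absolute value at most $\varepsilon$. Then $\hat w\ge0$, and its support contains no conjugate pair.

By the usual elimination, find $\tilde w\ge0$ with $E\tilde w=E\hat w$, whose support lies in that of $\hat w$ and indexes independent columns. Extend these columns to a basis $B$ of $E$. This takes $O(n^3)$ operations. Let $w^B$ be the basic solution of $Ew=q$ for $B$.

In the basic components,

$$\tilde w-w^B=B^{-1}E(\hat w-w).$$

The entries of $(\det B)B^{-1}E$ are, up to sign, minors of $E$ or zero. Hence every component of $|\det B|(\tilde w-w^B)$ has absolute value at most $2nD\varepsilon\le\frac12$.

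The vector $|\det B|\,w^B$ is integral. It is therefore nonnegative, and is zero wherever $\tilde w$ is zero. Thus $w^B$ solves (3-1). ∎

**Theorem C-1:** Assertions i) and ii) of the Main Theorem hold.

**Proof:** Termination and the monotonicity of $\mu$ follow from Lemmas C-1 and C-2. A report that there is no solution is correct by Lemma C-3, since $3n\mu_1\le D^{-2}$.

If no such report is made, the final vector $w=(x-\delta\mathbf 1,v)$ satisfies $Ew=q$ and $w\ge-D^{-2}\mathbf 1$. Also $x_iv_i\le2\mu_1\le D^{-4}$, so each conjugate pair has a member at most $D^{-2}$. Lemma C-4 gives an exact solution.

By Lemma C-2 there are no more breakpoints than contacts. Apply Theorem B-1 with $K=8L$ and $T=23L$. The expected number is at most

$$7\sqrt{184}\;n^{3/2}L<100\,n^{3/2}L .$$

At each breakpoint the active equations form a nonsingular system of order $n+1$. At the start, $\mu=\mu_0$ serves as the extra equation. Successive systems differ in one row, so the inverse can be updated in $O(n^2)$ operations. Up to sign, the next direction is a column of this inverse. The change in $v$ and the distance to the next corner take another $O(n^2)$ operations. ∎

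**Theorem C-2:** Assertion iii) of the Main Theorem holds.

**Proof:** List the $N=n(4K+1)+2$ affine functions of $(x,\mu)$ given by

$$x_i-a_{ik},\qquad a_{ik}v_i-\mu,\qquad \mu-\mu_0,\qquad \mu-\mu_1 .$$

Let $C(g)$ be their coefficient matrix, including the constant terms. It has $n+2$ columns. It has at most $J=(2N+2)^{n+2}$ minors, each a polynomial in $g$ of degree at most $n+2$.

The signs of these minors determine every decision in Steps 2 and 3. Indeed, by Cramer's rule, the value of a listed function at a breakpoint and its rate of change along the next line are quotients of minors. Which of two functions vanishes first is decided by the sign of one at the zero of the other.

Round each $g_i$ down to a multiple $\hat g_i$ of $2^{-s}$, one coordinate at a time. With the other coordinates fixed, a minor either vanishes identically or has at most $n+2$ roots. Its sign can change only if a root lies in the same grid interval as $g_i$. The probability that some minor has different signs at $g$ and $\hat g$ is thus at most $Jn(n+2)2^{-s}$. This is at most $\frac14$ for a suitable $s=O(n\log(nL))$.

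Run the algorithm with $\hat g$, which is uniform on the grid. Abandon the run if two corners tie in Step 2, if a motion is unbounded, or if there are more than $400n^{3/2}L$ breakpoints. By Markov's inequality the run with $g$ exceeds this number with probability at most $\frac14$. When all signs agree, the two runs pass through the same pieces. A run therefore succeeds with probability at least $\frac12$.

A run which is not abandoned stays on solutions of (3-3) with $\mu\ge\mu_1$. Its answer is correct by Lemmas C-3 and C-4. The stored points and inverses are quotients of minors of $C(\hat g)$, so their lengths are polynomial in $n$ and $L$. The final elimination also takes polynomial time. Since at most two runs are needed on average, the assertion follows. ∎
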